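\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\mv}{{\sf mv}}
\newcommand{\cR}{{\cal R}}
\newcommand{\cL}{{\cal L}}
\newcommand{\rk}{{\rm rank}_\theta}
\newcommand{\diag}{{\rm diag}}

\title{The cost of an inexact basis in fixed-threshold rank revealing:\\ a gap exponent that depends on the angle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A rank-revealing algorithm has to decide whether its current basis $Q$ accounts for all singular values of $A$ above a threshold $\theta$. Let $\epsilon\le1/\sqrt2$ bound the deviation of $\cR(Q)$ from the numerical range, let $\|A\|_2\le\kappa\theta$, and let $g$ be the relative gap at $\theta$. Liu and Yu showed that deflation by $Q$ gives the right answer if $\epsilon<g/\kappa$. We determine how far this condition can be relaxed by any randomized algorithm based on exact matrix-vector products. For small $g$ and dimension $n$ at least a fixed power of $\kappa/g$, every algorithm needs
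\[
\Omega\big((1+\epsilon\kappa)\,g^{-1/(2-2\epsilon^2)}\log n\big)
\]
products in the worst case. Thus any fixed error in the basis, however small, rules out the square-root rate of the Lanczos method. We also give algorithms showing that, up to logarithmic factors, the factor $1+\epsilon\kappa$ is sharp and the exponent of $1/g$ is $\frac12+\Theta(\epsilon^2)$. The exponent reaches $1$ exactly at the angle $45^\circ$. If $Q^TA$ is also given, the factor $1+\epsilon\kappa$ disappears and the bounds on the exponent stay the same.
\end{abstract}

\section{Introduction}

In information retrieval, image processing and singular value thresholding, the rank of a low-rank approximation is often fixed by a threshold $\theta$. The numerical rank $\rk(A)$ is the number of singular values of $A$ above $\theta$. The corresponding left singular vectors span the numerical range $\cR_\theta(A)$. Adaptive algorithms \cite{llz,ly,mv,sdc,ygl} alternate between two tasks:

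$\bullet$ enlarging a column-orthonormal matrix $Q$ whose range lies close to $\cR_\theta(A)$;

$\bullet$ deciding whether $Q$ is complete, so that the computation can stop.

\noindent This paper studies how the accuracy achieved in the first task governs the cost of the second.

Suppose that $\|A\|_2\le\kappa\theta$, that no singular value is closer to $\theta$ than $g\theta$, and that the largest angle from $\cR(Q)$ to $\cR_\theta(A)$ has sine at most $\epsilon$. The usual stopping tests examine the deflated matrix $(I-QQ^T)A$. Lee, Li and Zeng \cite{llz} proved that for $\epsilon=0$ each column of $Q$ lowers the numerical rank by one. Liu and Yu \cite[Theorem 3.4, Corollary 3.5]{ly} extended this to inexact bases with
\begin{equation}\label{eq:ly}
\epsilon\|A\|_2<g\theta .
\end{equation}
Under \eqref{eq:ly}, the Lanczos method applied to the deflated matrix decides completeness with $O(g^{-1/2}\log n)$ products \cite{kw}.

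Deflation itself cannot tolerate a much larger error. For $A=\diag(\kappa\theta,(1-g)\theta)$ and $Q=(\sqrt{1-\epsilon^2},\epsilon)^T$,
\[
\|(I-QQ^T)A\|_2^2=\theta^2\big(\epsilon^2\kappa^2+(1-\epsilon^2)(1-g)^2\big),
\]
which exceeds $\theta^2$ once $\epsilon\kappa$ is a moderate multiple of $\sqrt g$. However, this example excludes only one way of using $Q$. A basis that is accurate to one degree still carries much information, and a better algorithm might keep the rate $g^{-1/2}$ with it.

In the literature, the effect of inexact vectors has been analyzed for particular deflation schemes \cite{al,jkl,lkbk}. Lower bounds for arbitrary matrix-vector algorithms are known when no approximate basis is supplied. For dominant subspaces and spectral-norm approximation, the exponent of the inverse gap or inverse accuracy is $1/2$ \cite{bn,ser,zhang}. For symmetric linear systems, Derezi\'nski, Epperly and Meyer \cite{dem} showed that the exponent of the condition number is $1/2$ in the definite case and $1$ in the indefinite case. These are the closest results to ours, and their exponents are the endpoints of the range found below. We know of no earlier lower bound whose exponent depends on the accuracy of a given subspace.

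\medskip
{\it A. Our contributions}

We work in exact arithmetic with $\epsilon\le1/\sqrt2$, $\kappa\ge4$ and $g\le10^{-3}$. We count the products needed for one stopping decision, in the worst case over $A$ and $Q$.

For $n\ge(\kappa/g)^C$, we prove that every randomized algorithm needs at least a constant times $(1+\epsilon\kappa)g^{-1/(2-2\epsilon^2)}\log n$ products. Hence the product $\epsilon\|A\|_2$ in \eqref{eq:ly} reflects a real cost. There is also a second obstruction, which is present even when $\|A\|_2\le4\theta$ and $Q^TA$ is known: the exponent of $1/g$ exceeds $1/2$ for every $\epsilon>0$.

We then give two tests with the same factor $1+\epsilon\kappa$, up to logarithms. The first has exponent $\pi/(2\pi-4\arcsin\epsilon)$, which equals the lower bound at $0^\circ$ and $45^\circ$. At $30^\circ$, for example, the optimal exponent lies between $2/3$ and $3/4$. For small $\epsilon$ the first test loses a term of order $\epsilon$ in the exponent. The second test replaces scalar shifts by small random matrices and reduces the loss to the optimal order $\epsilon^2$. We do not determine the exact exponent between the endpoints.

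\medskip
{\it B. Notation}

We write $\|\cdot\|$ for the spectral or Euclidean norm, and $\preceq$ for the semidefinite order. After padding with zeros, $A$ is a real $n\times n$ matrix. The matrix $Q\in{\mathbb R}^{n\times k}$ has orthonormal columns, and
\[
\Pi=QQ^T,\qquad \Pi^\perp=I-\Pi,\qquad J=\Pi-\Pi^\perp .
\]
If $P$ is the orthogonal projector onto $\cR_\theta(A)$, the deviation used in \cite{ly} is ${\bf d}(\cR(Q),\cR_\theta(A))=\|(I-P)\Pi\|$. It equals $\|P-\Pi\|$ when the two projectors have the same rank. Arguments of complex numbers lie in $(-\pi,\pi]$. The letters $c,C$ denote positive absolute constants that may change from line to line. We put $\cL=\log(n\kappa/g)$.

\section{Randomized stopping tests}

In this section we state the problem and the results, and then describe the algorithm. Throughout,
\[
0\le\epsilon\le1/\sqrt2,\qquad \kappa\ge4,\qquad 0<g\le10^{-3}.
\]
A pair $(A,Q)$ is \emph{admissible} if
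\begin{equation}\label{eq:adm}
\|A\|\le\kappa\theta,\qquad |\sigma_i(A)-\theta|\ge g\theta\ \mbox{ for all }i,\qquad {\bf d}(\cR(Q),\cR_\theta(A))\le\epsilon .
\end{equation}
These conditions imply $\rk(A)\ge k$. We call $Q$ \emph{complete} if $\rk(A)=k$.

A stopping test knows $Q,\theta,\epsilon,\kappa,g$. It may request products $Ax$ and $A^Tx$ adaptively, and all other computation is free. On every admissible pair it must decide completeness correctly with probability at least $2/3$. Let $\mv$ be the least worst-case number of products of such a test. Since blocked QB algorithms also form $B=Q^TA$, we let $\mv_B$ be the same quantity when $B$ is given for free. Clearly $\mv_B\le\mv$.

\begin{theorem}\label{thm:low}
Let $\omega_-=\dfrac1{2(1-\epsilon^2)}$. If $n\ge(\kappa/g)^C$, then
\[
\mv_B\ge c\,g^{-\omega_-}\log n,\qquad \mv\ge c\,(1+\epsilon\kappa)\,g^{-\omega_-}\log n .
\]
This holds even if $\rk(A)$ is known to be $k$ or $k+1$.
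\end{theorem}

\begin{theorem}\label{thm:up}
Let $\omega_+=\min\Big\{\dfrac{\pi}{2\pi-4\arcsin\epsilon},\ \dfrac12+C\epsilon^2\Big\}$. For every $n$,
\[
\mv_B\le g^{-\omega_+}\cL^C,\qquad \mv\le(1+\epsilon\kappa)\,g^{-\omega_+}\cL^C .
\]
\end{theorem}

Since $\omega_-\ge\frac12+\frac12\epsilon^2$, the two theorems identify the accuracy that the Lanczos rate requires.

\begin{corollary}\label{cor}
Consider any family of parameters for which $n\ge(\kappa/g)^C$. Then $\mv_B\le g^{-1/2}\cL^{O(1)}$ if and only if
\[
\epsilon^2\log(1/g)=O(\log\cL).
\]
The same bound holds for $\mv$ if and only if, in addition, $\epsilon\kappa\le\cL^{O(1)}$.
\end{corollary}

So, at a polylogarithmic price, the requirement $\epsilon<g/\kappa$ can be relaxed to $\epsilon\le\min\{1/\kappa,\,1/\sqrt{\log(1/g)}\}$. Its dependence on $g$ cannot be removed.

\begin{remark}\label{rem:scope}
The hard pairs have large $k$. This is necessary, because a block Krylov method with $k+1$ columns decides completeness with $O((k+1)g^{-1/2}\log n)$ products without using $Q$ \cite{mm}. Theorem \ref{thm:low} therefore measures the cost of one further step when a large basis is already available. It concerns all bases of a given accuracy, and makes no claim about the particular random bases produced in \cite{ly}.
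\end{remark}

The tests behind Theorem \ref{thm:up} use a symmetric matrix $H$ whose positive eigenspace is $\cR_\theta(A)$, such as $AA^T-\theta^2I$. Instead of projecting $\cR(Q)$ out, they reverse the sign on it. This device is familiar for saddle point matrices \cite{bs}. If $Q$ is complete, the spectrum of $JH$ lies in a sector around the positive axis. Otherwise $JH$ has a negative eigenvalue. To separate the two cases we use the polynomials $p_j$, of degree $j$, defined by
\begin{equation}\label{eq:gen}
\frac1{(1-\zeta)^\alpha+\rho\zeta x}=\sum_{j\ge0}p_j(x)\zeta^j,\qquad \alpha=2-\frac{2(\vartheta+3\delta)}\pi,\quad \rho=\frac{\delta^2}2 .
\end{equation}
Here $\vartheta$ is the half-angle of the sector and $\delta$ is a small margin. Such generating functions come from discretized fractional calculus \cite{lub}. The effect of angles in the spectrum on Krylov methods is also well studied; see \cite{hl} and the recent paper \cite{cemmu}.

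Algorithm \ref{alg} adds a rescaling $L$ of $\cR(Q)$ and two random matrices $D_1,D_2$. A GOE matrix of order $d$ is symmetric with independent centered Gaussian entries, of variance $1/d$ above the diagonal and $2/d$ on it. One product with the matrix $N$ in the algorithm costs $d$ products with $H$. The parameters are chosen in section \ref{sec:up}.

\begin{algorithm}[h]
\caption{Stopping test with matrix shifts}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Products with $H$, the basis $Q$, and parameters $d,\Lambda,h,\vartheta,\delta,K,j$.
\ENSURE ``complete'' or ``incomplete''.
\STATE If $d=1$, set $D_1=D_2=1$. Otherwise set $D_i=I_d+G_i/4$ with independent GOE matrices $G_1,G_2$. Answer arbitrarily unless both spectra lie in $[1/3,2]$.
\STATE Set $L=\Lambda^{-1/2}\Pi+\Pi^\perp$ and $D=\Pi\otimes D_1-\Pi^\perp\otimes D_2$.
\STATE Define $N=D^{-1}(LHL\otimes I_d)/(4h)$ implicitly.
\STATE Draw a uniformly random unit vector $x\in{\mathbb R}^{nd}$.
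\STATE Answer ``complete'' if and only if $\|p_j(N)x\|\le3K/\delta^2$.
\end{algorithmic}
\end{algorithm}

\section{Approximate subspaces and the lower bound}

The proof has two parts. We first show that it is expensive to detect a zero eigenvalue in the middle of a spectrum. We then embed that problem in admissible pairs. The first part is a version of the moment-matching argument of \cite{bn,chewi,dem}, included because we need this particular form. The embedding is the new step. We begin with two known results.

\begin{lemma}[\cite{chewi}; see also \cite{bn}]\label{lem:kry}
Let $T=U^T\Delta U$, where $\Delta$ is diagonal of order $\nu>(R+1)^2$ and $U$ is Haar orthogonal. Let $\Omega$ be an independent $\nu\times R$ standard Gaussian matrix. For any deterministic algorithm making $R$ adaptive products with $T$, the joint law of its queries and answers can be simulated from $[\Omega,T\Omega,\ldots,T^R\Omega]$ without knowledge of $\Delta$.
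\end{lemma}

\begin{lemma}[\cite{bder,jl}]\label{lem:wis}
Let $X$ be an $M\times r$ standard Gaussian matrix. Let $\Gamma$ be symmetric of order $r$, with independent $N(0,1)$ entries above the diagonal and $N(0,2)$ entries on it. If $M\ge Cr^3$, then the total variation distance between $X^TX$ and $MI+\sqrt M\,\Gamma$ is at most $1/20$.
\end{lemma}

\begin{lemma}\label{lem:sing}
Let $0<\tau\le1/2$ and $\nu\ge\tau^{-C}$. Consider symmetric matrices $T$ of order $\nu$ whose eigenvalues satisfy $\tau\le|t|\le1$, except possibly for one simple eigenvalue $0$. Deciding with probability $2/3$ whether $T$ is singular takes at least $(\log\nu)/(12\tau)$ products.
\end{lemma}

\begin{proof}
Let $R=\lfloor(\log\nu)/(12\tau)\rfloor$. For large $C$, the order $\nu\ge2^C$ is large and $1\le R\le\nu^{1/20}$. Let $x_0,\ldots,x_R$ be the Chebyshev extreme points of $[\tau^2,1]$, with Lagrange polynomials $\ell_i$. The numbers $\ell_i(0)$ alternate in sign. Hence $\sum_i|\ell_i(0)|$ is the value of the Chebyshev polynomial of degree $R$ at $(1+\tau^2)/(1-\tau^2)$, and
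\[
\sum_i|\ell_i(0)|\le\Big(\frac{1+\tau}{1-\tau}\Big)^R\le e^{3\tau R}\le\nu^{1/4}.
\]
List the $s=2R+2$ points $\pm\sqrt{x_i}$ as $t_1,\ldots,t_s$, and give both $\pm\sqrt{x_i}$ the weight $\ell_i(0)/2$. The weights $w_1,\ldots,w_s$ satisfy $\|w\|_1\le\nu^{1/4}$ and
\begin{equation}\label{eq:quad}
\sum_iw_i=1,\qquad \sum_iw_it_i^j=0\quad(1\le j\le2R).
\end{equation}

Put $M=\lfloor(\nu-1)/s\rfloor\ge\nu^{0.9}$. Let the diagonal matrices $\Delta_0,\Delta_1$ contain $M$ copies of each $t_i$, one special entry, and ones in the remaining positions. The special entry is $t_1$ in $\Delta_0$ and $0$ in $\Delta_1$.

The law of the Krylov matrix in Lemma \ref{lem:kry} is invariant under orthogonal maps from the left. So it can be sampled from its Gram matrix, whose blocks are distributed as $\Omega^T\Delta^j\Omega$, $0\le j\le2R$. By \eqref{eq:quad}, in both cases
\[
\Omega^T\Delta^j\Omega=W'+\sum_{i=1}^st_i^j\,(W_i+u_ivv^T),
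\]
with $u=e_1$ for $\Delta_0$ and $u=w$ for $\Delta_1$. Here $v^T$ is the special row of $\Omega$, and $W_i,W'$ are the Gram matrices of the other groups of rows. All of these are independent.

The $W_i$ have the law of the diagonal blocks of one Wishart matrix of order $sR$, and $M\ge C(sR)^3$. By Lemma \ref{lem:wis}, we may replace them by independent matrices $MI+\sqrt M\,\Gamma_i$ at a cost of $1/20$ in each case. Given $v$, adding the matrices $u_ivv^T$ shifts this Gaussian law by relative entropy $\|u\|^2\|v\|^4/(4M)$. By Pinsker's inequality, the total variation distance between the two cases is at most
\[
\frac1{10}+\frac{(1+\nu^{1/4})R}{\sqrt M}<\frac13 .
\]
This holds for every fixed random seed of the algorithm. Success probability $2/3$ in both cases would require a distance of at least $1/3$. Thus $R$ products do not suffice.
\end{proof}

We now seek small matrices $A(t)$ in which one squared singular value moves from $1$ to $1-E$ as $t$ leaves $0$. Ordinary second-order perturbation gives $E\approx t^2$, and Lemma \ref{lem:sing} then yields the exponent $1/2$. We obtain a faster motion by coupling this singular value to many others, at all distances between $g$ and $1$. The couplings are the residues of an interlacing pole-zero approximation to a fractional power, a type of approximation also used in filter design \cite{ous}. Put
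\[
\beta=\frac{\epsilon^2}{1-\epsilon^2}\in[0,1],\qquad p=\lceil1/g\rceil,\qquad \eta_j=\frac{j-\beta}p,\qquad \Psi(E)=\prod_{j=1}^p\frac{E+j/p}{E+\eta_j}.
\]
Note that $\omega_-=(1+\beta)/2$.

\begin{lemma}\label{lem:psi}
We have $\Psi(E)=1+\sum_j\rho_j/(E+\eta_j)$ with $\rho_j\ge0$ and $\sum_j\rho_j=\beta$. Moreover,
\[
-\frac{E\Psi'(E)}{\Psi(E)}\le\beta\quad(E>0),\qquad \Psi(4g)\ge\frac{g^{-\beta}}5 .
\]
\end{lemma}

\begin{proof}
The residues are $\rho_j=\frac\beta p\prod_{i\ne j}\big(1+\frac\beta{i-j}\big)\ge0$. Expansion at infinity gives their sum. The interval $[\eta_j,j/p]$ is the rightmost fraction $\beta$ of $[(j-1)/p,j/p]$, and $E/(E+x)^2$ decreases in $x$. Therefore
\[
-\frac{E\Psi'(E)}{\Psi(E)}=\sum_j\int_{\eta_j}^{j/p}\frac{E\,dx}{(E+x)^2}\le\beta\int_0^1\frac{E\,dx}{(E+x)^2}\le\beta .
\]
Finally,
\[
\log\Psi(E)\ge\sum_j\frac{\beta/p}{E+j/p}\ge\beta\int_{1/p}^{1+1/p}\frac{dx}{E+x}\ge\beta\log\frac1{E+g},
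\]
so $\Psi(4g)\ge(5g)^{-\beta}$.
\end{proof}

The bound on the logarithmic derivative will control the angle, and the size of $\Psi(4g)$ will control the speed of the singular value.

\begin{lemma}\label{lem:fam}
Let $\theta=1/(1+g)$, and let $Q_0$ consist of all columns of the identity except the last. There are diagonal matrices $\Sigma$ and vectors $a$, of size at most $p+1$ and chosen separately in the two cases, such that the following holds for
\[
\begin{array}{lll}
{\rm(I)}&A(t)=\left[\begin{array}{cc}\Sigma&0\\ ta^T&1-t^2/2\end{array}\right],&\tau=13\,g^{\omega_-},\\[1.2em]
{\rm(II)}&A(t)=\left[\begin{array}{cc}\Sigma&ta\\0&1\end{array}\right],&\tau=40\,g^{\omega_-}/(\epsilon\kappa),\quad\mbox{provided }\epsilon\kappa\ge4 .
\end{array}
\]
For $\tau\le|t|\le1$, the pair $(A(t),Q_0)$ is admissible and $Q_0$ is complete. For $t=0$, the pair is admissible and $A(0)$ has full numerical rank.
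\end{lemma}

\begin{proof}
In both cases we take $\Sigma=\diag(\sqrt{1+\eta_j})$. All singular values of $A(0)$ are then at least $1=(1+g)\theta$. Apart from the norm bound, which is checked below for all $|t|\le1$, this settles $t=0$.

Let $0<|t|\le1$. We show that $A(t)A(t)^T$ has exactly one eigenvalue $1-E$ below $1$, with an eigenvector $(x^T,1)^T$ such that
\begin{equation}\label{eq:two}
\|x\|^2\le\beta,\qquad E\ge(1-E)\,t^2\,\Phi(E),
\end{equation}
for a positive nonincreasing function $\Phi$ that does not depend on $t$.

{\it Case} (I). Choose $(1+\eta_j)a_j^2=\rho_j/4$ for $1\le j\le p$, and let $\Phi=\Psi/4$. Then $\|a\|\le1/2$ and $\|A(t)\|\le\sqrt2+1/2\le\kappa\theta$. We have
\[
A(t)A(t)^T-I=\left[\begin{array}{cc}\diag(\eta_j)&t\Sigma a\\ ta^T\Sigma&-y\end{array}\right],\qquad y=t^2-\frac{t^4}4-t^2\|a\|^2\ge\frac{t^2}4 .
\]
The leading block is positive semidefinite and the corner is negative. So there is exactly one negative eigenvalue $-E$. The eigenvector equations give $x_j=-t(\Sigma a)_j/(E+\eta_j)$ and
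\[
E=y+\frac{t^2}4\sum_j\frac{\rho_j}{E+\eta_j}\ge t^2\Phi(E).
\]
Hence $\|x\|^2=-t^2\Phi'(E)\le-E\Phi'(E)/\Phi(E)\le\beta$.

{\it Case} (II). Add the pole $\eta_{p+1}=2/\beta\ge2$ and define $a$ by
\[
\Phi(E)=\frac{\kappa^2}{16}\,\frac{\Psi(E)}{E+2/\beta}=\sum_{j=1}^{p+1}\frac{a_j^2}{E+\eta_j}.
\]
The residues are nonnegative, since $\eta_j<2/\beta$ for $j\le p$ and $\Psi(-2/\beta)>0$. Their sum is $\kappa^2/16$. Also $2/\beta\le2/\epsilon^2\le\kappa^2/8$, so $\|\Sigma\|\le\kappa/2$ and $\|A(t)\|\le3\kappa/4\le\kappa\theta$.

With $u=(ta^T,1)^T$ we have $A(t)A(t)^T=\diag(\Sigma^2,0)+uu^T$, which has at most one eigenvalue below $1$. By continuity, the equation $E=(1-E)t^2\Phi(E)$ has a root in $(0,1)$. Put $x_j=-(1-E)ta_j/(E+\eta_j)$. Then $u^T(x^T,1)^T=1-E$, and it follows that $(x^T,1)^T$ is an eigenvector for $1-E$. By Lemma \ref{lem:psi},
\[
\|x\|^2=-(1-E)^2t^2\Phi'(E)=(1-E)\frac{-E\Phi'(E)}{\Phi(E)}\le(1-E)\Big(\beta+\frac{\beta E}2\Big)\le\beta .
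\]

This proves \eqref{eq:two}. Lemma \ref{lem:psi} gives $\Phi(4g)\ge g^{-\beta}/20$ in case (I) and $\Phi(4g)\ge\epsilon^2\kappa^2g^{-\beta}/200$ in case (II). In both cases $\tau^2\Phi(4g)\ge8g$. If $|t|\ge\tau$ and $E<4g$, then \eqref{eq:two} would give $E\ge\tau^2\Phi(4g)/2\ge4g$, a contradiction. So for $|t|\ge\tau$ the smallest singular value is at most
\[
\sqrt{1-4g}\le1-2g\le(1-g)\theta .
\]
The numerical range is the orthogonal complement of $(x^T,1)^T$. The deviation of $\cR(Q_0)$ from it is $\|x\|/\sqrt{1+\|x\|^2}\le\sqrt{\beta/(1+\beta)}=\epsilon$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:low}]
In both cases of Lemma \ref{lem:fam} we have $g/\kappa\le\tau\le1/2$. Let $\nu=\lfloor n/(p+2)\rfloor$. The assumption on $n$ ensures that Lemma \ref{lem:sing} applies and that $\nu\ge\sqrt n$.

Given $T$ as in that lemma, form $A=A(T)$ by replacing each entry, a polynomial in $t$, by the same polynomial in $T$. Put $Q=Q_0\otimes I_\nu$, and pad with zeros to order $n$. Diagonalizing $T$ preserves $\cR(Q)$ and splits the pair into the pairs $(A(t),Q_0)$, where $t$ runs over the eigenvalues of $T$. Thus $(A,Q)$ is admissible. Its numerical rank is $k+1$ if $T$ is singular, and $k$ otherwise.

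The basis $Q$ does not depend on $T$. A product with $A$ or $A^T$ costs at most two products with $T$, because $T$ occurs only in the last block row or column. For instance, in case (I), if the input has blocks $x_1,\ldots,x_p,x_0$, the last block of the output is $x_0+T(\sum_ja_jx_j-Tx_0/2)$. Every stopping test therefore needs at least $(\log\nu)/(24\tau)$ products.

In case (I), the matrix $B=[\Sigma\otimes I_\nu\quad0]$ does not depend on $T$ either. This proves the bound for $\mv_B$, and also the bound for $\mv$ when $\epsilon\kappa<4$. Case (II) covers $\epsilon\kappa\ge4$.
\end{proof}

\section{Analysis of the stopping tests}\label{sec:up}

We first bound the degree of the polynomial in Algorithm \ref{alg}. We then locate the spectrum of $N$ in the incomplete and complete cases.

\begin{lemma}\label{lem:poly}
Let $0\le\vartheta\le\pi/2$, $0<\delta\le1/10$, $0<\mu\le1/2$, $K\ge1$, and let $\nu$ be a positive integer. With $\alpha$ as in \eqref{eq:gen}, there is a degree
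\[
j\le C(\delta^2\mu)^{-1/\alpha}\log\frac{\nu K}{\delta\mu}
\]
such that the following holds for every real matrix $N$ of order $\nu$ and a uniformly random unit vector $x$.

{\rm(a)} If $\|N\|\le1$ and $\|(N-zI)^{-1}\|\le K$ for all $z\ne0$ with $|\arg z|\ge\vartheta+\delta$, then $\|p_j(N)x\|\le3K/\delta^2$.

{\rm(b)} If $N$ has a real eigenvalue at most $-\mu$, then $\|p_j(N)x\|>3K/\delta^2$ with probability at least $0.95$.
\end{lemma}

\begin{proof}
Note that $1/2\le\alpha\le2$. For (a), let $|\zeta|<1$ and $F(\zeta)=(1-\zeta)^\alpha I+\rho\zeta N$. If $|1-\zeta|\ge\delta$, then $|1-\zeta|^\alpha\ge\delta^2$ and $\|F(\zeta)^{-1}\|\le2/\delta^2$. Otherwise $|\zeta|\ge0.9$ and $|\arg\zeta|\le2\delta$. Then $F(\zeta)=\rho\zeta(N-zI)$, where
\[
z=-\frac{(1-\zeta)^\alpha}{\rho\zeta},\qquad|\arg(-z)|\le\frac{\alpha\pi}2+2\delta=\pi-\vartheta-\delta .
\]
So $F^{-1}$ is analytic and bounded by $3K/\delta^2$ in the unit disc. Cauchy's estimate gives $\|p_j(N)\|\le3K/\delta^2$ for every $j$.

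For (b), let $\lambda\ge\mu$. Expanding \eqref{eq:gen} gives a sum of nonnegative terms,
\[
p_j(-\lambda)=\sum_{i=0}^j(\rho\lambda)^i\,[\zeta^{j-i}](1-\zeta)^{-\alpha(i+1)},
\]
where $[\zeta^r]$ extracts a Taylor coefficient. For $i\ge6$ put $m=\lfloor\alpha(i+1)\rfloor-1$, so that $1\le\alpha i-2\le m\le3i$. Put $r=\lceil3i(2/(\rho\mu))^{1/\alpha}\rceil$. The coefficients of $(1-\zeta)^{-s}$ increase with $s>0$. Hence
\[
[\zeta^r](1-\zeta)^{-\alpha(i+1)}\ge\binom{r+m}m\ge\Big(\frac rm\Big)^m\ge\Big(\frac2{\rho\mu}\Big)^{i-4}.
\]
With $j=r+i$ we obtain $\|p_j(N)\|\ge2^i(\rho\mu/2)^4$. Take the least $i\ge6$ for which this exceeds $20\sqrt\nu\cdot3K/\delta^2$. With probability at least $0.95$, the component of $x$ along a leading right singular vector of $p_j(N)$ has modulus at least $1/(20\sqrt\nu)$.
\end{proof}

The exponent in this lemma is
\begin{equation}\label{eq:exp}
\frac1\alpha=\frac\pi{2\pi-2\vartheta}+O(\delta).
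\end{equation}
In the next four lemmas, $L$ and $D$ are as in Algorithm \ref{alg}, with $\Lambda\ge1$.

\begin{lemma}\label{lem:inc}
Let $H$ be symmetric with more than $k$ eigenvalues at least $\gamma>0$, and let $D_1,D_2$ have spectra in $[1/3,2]$. Then $D^{-1}(LHL\otimes I)$ has a real eigenvalue at most $-\gamma/2$.
\end{lemma}

\begin{proof}
For $\lambda\ge0$, the matrix $LHL\otimes I+\lambda D$ is congruent to
\[
H\otimes I+\lambda(\Lambda\Pi\otimes D_1-\Pi^\perp\otimes D_2).
\]
The $(kd+1)$st largest eigenvalue of the latter is at least $\gamma-2\lambda$. It is negative for large $\lambda$, since the coefficient of $\lambda$ is nonsingular with exactly $kd$ positive eigenvalues. So it vanishes at some $\lambda\ge\gamma/2$.
\end{proof}

For the complete case, let $H$ be symmetric and nonsingular. Let $P$ be the projector onto its positive eigenspace, put $S=2P-I$, and assume
\begin{equation}\label{eq:close}
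\|P-\Pi\|\le\epsilon=\sin\phi,\qquad0\le\phi\le\pi/4 .
\end{equation}

\begin{lemma}\label{lem:sec}
Assume \eqref{eq:close}, $\sigma_{\min}(H)\ge\gamma$ and $0<\delta\le\pi/2$. Then $\sigma_{\min}(H-zJ)\ge\gamma\sin\delta$ whenever $|\arg z|\ge2\phi+\delta$.
\end{lemma}

\begin{proof}
The matrix $SJ$ is orthogonal, and $\|SJ-I\|=\|S-J\|\le2\sin\phi$. Its eigenvalues therefore lie in the convex sector $|\arg w|\le2\phi$, and so do the numbers $x^*SJx$. For a complex unit vector $x$,
\[
x^*S(H-zJ)x=x^*|H|x+(-z)\,x^*SJx .
\]
The first term is at least $\gamma$. The second is zero or has argument at most $\pi-\delta$ in modulus. So the sum has modulus at least $\gamma\sin\delta$.
\end{proof}

This sector cannot be narrowed. If $H$ is a reflection of the plane whose axis makes the angle $\phi$ with $Q$, then $JH$ has the eigenvalues $e^{\pm2{\rm i}\phi}$. The effect is of first order in $\phi$ because a positive and a negative eigenvalue of $H$ have equal modulus. The random matrices $D_1,D_2$ spread such resonances over an interval, so that the effect becomes of second order, as in Fermi's golden rule. To prove this, we first replace $H$ by a bounded matrix at each scale $r$.

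\begin{lemma}\label{lem:Z}
Assume \eqref{eq:close} and $\bar\epsilon:=\epsilon\sqrt\Lambda\le1/100$. For every $r>0$, the matrix $Z=(LHL/r+J)^{-1}J$ exists and $\|Z\|\le1.1$. Its block diagonal part $Z_{\rm d}=\Pi Z\Pi+\Pi^\perp Z\Pi^\perp$ is symmetric with spectrum in $[-0.1,1.1]$. The remainder $Z_{\rm o}=Z-Z_{\rm d}$ satisfies $\|Z_{\rm o}\|\le10\bar\epsilon$.
\end{lemma}

\begin{proof}
Let $L_0=\Lambda^{-1/2}P+(I-P)$, $H_0=L_0HL_0$ and $V=L^{-1}L_0$. Then $\|V-I\|\le\|L^{-1}\|\,\|L_0-L\|\le\bar\epsilon$, and
\[
V^T(LHL/r+J)V=H_0/r+V^TJV,\qquad\|V^TJV-S\|\le2\bar\epsilon+\bar\epsilon^2+2\epsilon\le4.01\bar\epsilon .
\]
The sign of $H_0$ is $S$. So $(H_0/r+S)^{-1}=YS$, where $Y=(|H_0|/r+I)^{-1}$ satisfies $0\preceq Y\preceq I$. By a Neumann series, $(H_0/r+V^TJV)^{-1}$ exists and is within $4.2\bar\epsilon$ of $YS$. Multiplying by $V$ on the left and by $V^TJ$ on the right, and using $\|SJ-I\|\le2\epsilon$, gives $\|Z-Y\|\le10\bar\epsilon$. Since $ZJ$ is symmetric, $Z_{\rm d}$ and $Z_{\rm o}$ are the symmetric and skew-symmetric parts of $Z$. All claims follow.
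\end{proof}

We also need a strong convergence theorem. Let ${\cal F}$ be the Hilbert space whose orthonormal basis consists of all finite words in the letters $1,2$, including the empty word. Let $l_i$ prepend the letter $i$, and put $s_i=l_i+l_i^*$. These operators are the standard model of a free semicircular pair \cite{ns}.

\begin{lemma}[{\cite[Theorem 1.1]{cgv}}]\label{lem:cgv}
Let $G_1,G_2$ be independent GOE matrices of order $d$, and let $0<t\le1$. For every noncommutative polynomial ${\cal P}$ of degree at most two, with complex matrix coefficients of order at most $e^{cdt^2}$,
\[
{\mathbb P}\big[\|{\cal P}(G_1,G_2)\|\ge(1+t)\|{\cal P}(s_1,s_2)\|\big]\le\frac d{ct}e^{-cdt^2},
\]
provided ${\cal P}\ne0$.
\end{lemma}

\begin{theorem}\label{thm:free}
There is an absolute constant $C_0\ge1$ with the following property. Assume the hypotheses of Lemma \ref{lem:Z}. Let $0<\vartheta\le1$ satisfy $\vartheta\ge C_0\bar\epsilon^2$, and let the singular values of $LHL$ lie in $[\gamma,h]$ with $\gamma>0$. If $d\ge C\vartheta^{-6}\log(2nh/(\gamma\vartheta))$, then with probability at least $0.95$ the spectra of $D_1,D_2$ lie in $[1/3,2]$ and
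\[
\sigma_{\min}(LHL\otimes I-zD)\ge c\,\vartheta^{3/2}\gamma\qquad\mbox{whenever }|\arg z|\ge\vartheta .
\]
\end{theorem}

\begin{proof}
Fix $z=r\xi$ with $r>0$, $|\xi|=1$ and $|\arg\xi|\ge\vartheta$. We omit identity factors in tensor products. With $D_+=\Pi\otimes D_1+\Pi^\perp\otimes D_2$,
\begin{equation}\label{eq:fac}
LHL-zD=r\,(LHL/r+J)\,X,\qquad X=I-Z(I+\xi D_+).
\end{equation}
In Steps 1 and 2 we bound $X^{-1}$ when $G_i$ is replaced by $s_i$.

{\it Step 1: scalar estimates.} For $y\in[-0.1,1.1]$ and $s\in[-2,2]$, put
\[
u(s)=1+\xi(1+s/4),\qquad f_y=1-yu,\qquad\chi_y=u/f_y .
\]
If $0\le y\le1$, then $f_y=(1-y)+y(1+s/4)(-\xi)$ is a sum of two numbers at an angle of at most $\pi-\vartheta$. Their moduli add up to at least $1/2$, so $|f_y|\ge\frac12\sin(\vartheta/2)$. For the other values of $y$, the triangle inequality gives $|f_y|\ge0.4$. Thus $|f_y|\ge\vartheta/5$ in all cases.

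Let $\sigma$ be the semicircle law on $[-2,2]$. We claim that
\begin{equation}\label{eq:three}
\sup|\chi_y|\le\frac C\vartheta,\qquad\int|\chi_y|^2d\sigma\le\frac C\vartheta,\qquad\Big|\int\chi_y\,d\sigma\Big|\le C .
\end{equation}
For $|y|\le1/4$ we have $|\chi_y|\le7$. For $y>1/4$, write $\chi_y=(1/f_y-1)/y$ and $f_y(s)=\frac{y\xi}4(w-s)$. The point $w$ has distance $\Delta\ge\vartheta/2$ from $[-2,2]$, which gives the first bound. If $s_0$ is the nearest point of that interval, then $|w-s|^2\ge\Delta^2+(s-s_0)^2$. Since the density of $\sigma$ is at most $1/\pi$, we get $\int|w-s|^{-2}d\sigma\le1/\Delta$, which gives the second bound. The third holds because the Stieltjes transform of $\sigma$ has modulus at most $1$ off $[-2,2]$.

{\it Step 2: the free model.} Let $E_i$ project ${\cal F}$ onto the span of the words that do not begin with $i$. For each such word $v$, the closed span of $v,iv,iiv,\ldots$ is invariant under $s_i$, and the spectral measure of $s_i$ at $v$ is $\sigma$. These subspaces form an orthogonal decomposition of ${\cal F}$. Hence
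\[
\|E_i\chi_y(s_i)E_i\|=\Big|\int\chi_y\,d\sigma\Big|,\qquad\|\chi_y(s_i)E_i\|^2=\|E_i\chi_y(s_i)\|^2=\int|\chi_y|^2d\sigma .
\]
Put $W_i=\sqrt\vartheta\,I+(1-\sqrt\vartheta)E_i$. By \eqref{eq:three}, $\|W_i\chi_y(s_i)W_i\|\le C$. Now let
\[
W=\Pi\otimes W_1+\Pi^\perp\otimes W_2,\qquad X_{\rm d}=I-Z_{\rm d}(I+\xi D_+),\qquad M=(I+\xi D_+)X_{\rm d}^{-1}.
\]
Diagonalizing the two blocks of $Z_{\rm d}$ turns $X_{\rm d}$ and $M$ into direct sums of operators $f_y(s_i)$ and $\chi_y(s_i)$. Therefore $\|X_{\rm d}^{-1}\|\le5/\vartheta$ and $\|WMW\|\le C$.

The operators $W_1,W_2$ are diagonal in the basis of words. No word begins with both letters, so $\|W_1^{-1}W_2^{-1}\|\le\vartheta^{-1/2}$. Since $Z_{\rm o}$ is block off-diagonal,
\[
\|W^{-1}Z_{\rm o}W^{-1}\|=\|Z_{\rm o}\otimes W_1^{-1}W_2^{-1}\|\le10\,\bar\epsilon\,\vartheta^{-1/2}.
\]
This estimate is the source of the order $\epsilon^2$. For large $C_0$, the operator
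\[
W^{-1}Z_{\rm o}MW=(W^{-1}Z_{\rm o}W^{-1})(WMW)
\]
has norm at most $1/2$. So $\|(I-Z_{\rm o}M)^{-1}\|\le2\|W\|\|W^{-1}\|\le2\vartheta^{-1/2}$. From $X=(I-Z_{\rm o}M)X_{\rm d}$ we obtain $\|X^{-1}\|\le10\vartheta^{-3/2}$.

{\it Step 3: finite matrices.} In the free model, $\|X\|\le1+1.1\cdot2.5<4$. So the quadratic polynomial ${\cal P}=16I-X^*X$ satisfies $\|{\cal P}(s_1,s_2)\|\le16-\vartheta^3/100$. Apply Lemma \ref{lem:cgv} with $t=\vartheta^3/3200$; the assumption on $d$ allows coefficients of order $n$. For the GOE matrices we get $X^*X\succeq(\vartheta^3/200)I$, except with probability $Cd\vartheta^{-3}e^{-cd\vartheta^6}$. By \eqref{eq:fac} and $\|Z\|\le1.1$, this implies
\begin{equation}\label{eq:pt}
\sigma_{\min}(LHL-zD)\ge c\vartheta^{3/2}|z| .
\end{equation}

Lemma \ref{lem:cgv} also gives $\|G_1\|,\|G_2\|\le2.5$ with probability at least $0.99$. The spectra of $D_1,D_2$ then lie in $[1/3,2]$. On this event, the conclusion follows from the triangle inequality for $|z|\le\gamma/4$ and for $|z|\ge6h$. Cover the remaining part of the sector by a net with relative spacing a small multiple of $\vartheta^{3/2}$. It has $O(\vartheta^{-3}\log(24h/\gamma))$ points. By the assumption on $d$, \eqref{eq:pt} holds at all of them with probability at least $0.99$. Since $\|D\|\le2$, it extends between the net points with a smaller constant.
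\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:up}]
Scale so that $\theta=1$, and put $\delta=1/(10^4C_0\cL)$. In each use of Lemma \ref{lem:poly} below, $K$ and $1/\mu$ are $e^{O(\cL)}$, and $d=\cL^{O(1)}$. By \eqref{eq:exp}, Algorithm \ref{alg} then makes
\begin{equation}\label{eq:cost}
\mu^{-\pi/(2\pi-2\vartheta)}\cL^{O(1)}
\end{equation}
products with $H$. We also use that $N-zI=D^{-1}(LHL\otimes I-4hzD)/(4h)$.

{\it Step 1: a bounded matrix.} Let
\[
H_*=(AA^T-I)(AA^T+I)^{-1}=2A(I+A^TA)^{-1}A^T-I .
\]
Its singular values lie in $[g/2,1]$, and its positive eigenspace is $\cR_\theta(A)$. Suppose that we can multiply by a symmetric matrix $H$ with $\|H-H_*\|\le e^{-C_1\cL}$, where $C_1$ is a large constant. Run Algorithm \ref{alg} with $\Lambda=h=1$ and one of the choices
\[
d=1,\quad\vartheta=2\arcsin\epsilon;\qquad\mbox{or}\qquad d\mbox{ as in Theorem \ref{thm:free}},\quad\vartheta=\max\{C_0\epsilon^2,\delta\}.
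\]
The second choice is available when $\epsilon\le\epsilon_0:=\min\{1/100,C_0^{-1/2}\}$.

Suppose that $Q$ is complete. Then \eqref{eq:close} holds for $H_*$. The matrix $N$ built from $H_*$ has norm at most $3/4$. Lemma \ref{lem:sec} or Theorem \ref{thm:free} bounds its resolvent by $e^{O(\cL)}$ for $|\arg z|\ge\vartheta+\delta$. For large $C_1$, replacing $H_*$ by $H$ keeps $\|N\|\le1$ and at most doubles this bound. So Lemma \ref{lem:poly}(a) applies.

If $Q$ is incomplete, then $H$ has more than $k$ eigenvalues at least $g/4$. By Lemma \ref{lem:inc}, Lemma \ref{lem:poly}(b) applies with $\mu=g/32$.

By \eqref{eq:cost}, the better choice takes $g^{-\omega_+}\cL^{O(1)}$ products with $H$. Here we take the constant in $\omega_+$ so large that the first term of the minimum is the smaller one for $\epsilon>\epsilon_0$.

{\it Step 2: $B$ is given.} Put $M=(I+B^TB)^{-1/2}$ and $F=M(I+A^TA)M$. Then $F\succeq I$. If $Q$ is complete, then $\|(I-P)Ax\|\le\|x\|$ and
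\[
\|PAx\|\le\sqrt2\,\|\Pi PAx\|\le\sqrt2\,(\|Bx\|+\|x\|).
\]
Hence $\|Ax\|^2\le4\|Bx\|^2+5\|x\|^2$, and $F\preceq6I$.

First compute $F^ix$ for a random unit vector $x$ and the least $i$ with $2^i>20\sqrt n$. Answer ``incomplete'' if $\|F^ix\|>6^i$. This answer is never wrong, and if $\|F\|>12$ it is given with probability at least $0.95$. So we may assume $I\preceq F\preceq12I$. In
\[
(I+A^TA)^{-1}=\frac1{12}M\sum_{i\ge0}(I-F/12)^iM,
\]
keeping $O(\cL)$ terms gives a symmetric $H$ as required in Step 1. This proves the bound for $\mv_B$.

{\it Step 3: $B$ is not given and $\epsilon^2\ge\delta$.} Replace $(I+A^TA)^{-1}$ by a Chebyshev approximation of degree $O(\kappa\cL)$ in $A^TA$. This gives a symmetric $H$ as required in Step 1. Since $\kappa\le\epsilon\kappa/\sqrt\delta$, the bound for $\mv$ follows.

{\it Step 4: $B$ is not given and $\epsilon^2<\delta$.} Run Algorithm \ref{alg} with
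\[
H=AA^T-I,\qquad\Lambda=\min\{\kappa^2,\delta/\epsilon^2\},\qquad h=2+2\epsilon^2\kappa^2/\delta,\qquad\vartheta=C_0\delta,
\]
and $d$ as in Theorem \ref{thm:free}. For $\epsilon=0$ we take $\Lambda=\kappa^2$. Then $\bar\epsilon^2\le\delta$. If $Q$ is complete, then $-I\preceq H\preceq\kappa^2P$ and $\|LP\|^2\le\Lambda^{-1}+\epsilon^2$. So the singular values of $LHL$ lie in $[g/\Lambda,h]$, and Theorem \ref{thm:free} gives the hypothesis of Lemma \ref{lem:poly}(a). If $Q$ is incomplete, Lemma \ref{lem:inc} gives that of Lemma \ref{lem:poly}(b) with $\mu=g/(8h)$. By \eqref{eq:cost}, the number of products is
\[
(h/g)^{1/2+O(\delta)}\cL^{O(1)}\le(1+\epsilon\kappa)\,g^{-1/2}\cL^{O(1)} .
\]

In every case, an error requires one of at most three events, each of probability at most $0.05$. The tests therefore succeed with probability above $2/3$.
\end{proof}

\section{Conclusion}

The condition $\epsilon\|A\|_2<g\theta$ of \cite{ly} can be weakened substantially if deflation is replaced by a different stopping test, and Corollary \ref{cor} gives the limit of such improvements in large dimension. Beyond that limit, every matrix-vector algorithm pays a factor $1+\epsilon\|A\|_2/\theta$ in the worst case, unless $Q^TA$ is given. With or without $Q^TA$, the exponent of the inverse gap is $\frac12+\Theta(\epsilon^2)$. It is below $1$ for angles smaller than $45^\circ$ and equals $1$ at $45^\circ$.

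The tests were designed to match the lower bound. Their logarithmic factors are large, and we have not studied them numerically. The exact exponent for $0<\epsilon<1/\sqrt2$ remains open.

\end{document}
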